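\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{assumption}[proposition]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\msgn}{msgn}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}

\title{Sharp Spectrum Homogenization in the Isotropic Curvature Model:\\ How Much Should a Gradient Be Flattened?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine how much the optimal update in Su's isotropic curvature model flattens the spectrum of the gradient. Su proved that, under super-quadratic curvature, the singular values of the update are at least as close in ratio as those of the gradient. We replace this inequality by the best possible upper and lower bounds, for every pair of singular values, every shape and rank, and every curvature function whose local growth exponent lies between given values $1<p\le P\le\infty$. Su's theorem is the case $p=2$, $P=\infty$. For $P\ge2$, the bounds show that the condition number improves by a factor of at most $P-1$, and that coming close to orthogonalization requires an exponent proportional to the rank. We also prove that if $P\le4$, a tuned gradient step is at least as good as a tuned orthogonalized step for every gradient, and that $4$ cannot be increased. For exponents between $2$ and $2.2$, the gradient step achieves at least $99\%$ of the optimal decrease.
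\end{abstract}

\section{Introduction}

The Muon optimizer \cite{jordan} has made the singular values of an update a design choice in the training of language models \cite{liu}. Given a gradient or momentum matrix with compact singular value decomposition (SVD) $G=U\Sigma V^\top$, Muon moves along an approximation of $\msgn(G)=UV^\top$. Gradient descent keeps $\Sigma$ and Muon discards it. Many partial flattenings lie between the two, and one would like a principle for choosing among them.

Su \cite{su} proposed such a principle. His isotropic curvature model charges an update $Q$ the cost $H(\|Q\zeta\|)$, averaged over unit inputs $\zeta$, and weighs this cost against the first-order decrease of the loss. His main result \cite[Theorem~1]{su} assumes that $H$ is strictly increasing and that $u\mapsto H(\sqrt u)$ is convex. It states that the singular values $\sigma_i^\star$ of some optimal update satisfy
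\begin{equation}\label{eq:su}
1\le\frac{\sigma_i^\star}{\sigma_j^\star}\le\frac{\sigma_i}{\sigma_j}
\qquad\text{whenever }\sigma_i\ge\sigma_j>0,
\end{equation}
where $\sigma_i$ are the singular values of $G$. Su calls this spectrum homogenization. Since $G$ and $\msgn(G)$ both satisfy \eqref{eq:su}, the theorem does not say where between them the optimum lies, and he leaves the amount of homogenization as an open problem.

Later work on the model has concentrated on Su's second theorem, by which a large enough kink in $H$ makes orthogonalization exactly optimal. Xu \cite{xu} characterized exact optimality and showed that it fails for unequal singular values when the input length has an atomless law. Zeng \cite{zeng} found the required slope at the kink up to universal constants and studied the decrease lost by the orthogonalized step under hinge costs. Other papers study that step in quadratic models \cite{shulgin,sengupta}. To our knowledge, \eqref{eq:su} has remained the best general bound on the ratios $\sigma_i^\star/\sigma_j^\star$.

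In this paper, we find the exact relation between the two ratios in \eqref{eq:su}. Suppose that the local growth exponent $1+rH''(r)/H'(r)$ lies in $[p,P]$. Given $\sigma_i^\star/\sigma_j^\star>1$, the possible values of $\sigma_i/\sigma_j$ form an interval, and Theorem~\ref{thm:main} gives both endpoints explicitly. Super-quadratic growth is not needed, and neither is a restriction on the shape or rank of $G$.

The amount of homogenization turns out to be small unless $H$ grows very fast. When $p\ge2$, the ratio of the $i$th singular value to any later one shrinks by a factor of at most $1+(P-2)/i$. To reduce a fixed condition number to $1+\delta$ at rank $k$, an exponent of order $k/\delta$ is necessary and sufficient. Theorem~\ref{thm:gain} draws the consequence for the loss: with at most quartic growth, the model never prefers orthogonalization to gradient descent. For comparison, Su's measurements on GPT-2 give a typical exponent near $2.2$.

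Our proofs borrow the alignment of singular spaces and the first-order conditions from \cite{su}. They also use the classical Euler--Poisson equations for Dirichlet averages \cite{carlson}, and comparison with a Riccati equation, a standard way to bound ratios of special functions (see, e.g., \cite{segura}). A qualitative analogue of \eqref{eq:su} is known for spatial sign covariance matrices \cite{durre}. The new step is a deformation of the spectrum along which an arbitrary instance of the model satisfies the Riccati equation of a two-level spectrum, up to two error terms. A maximum principle then fixes the signs of these terms.

\section{Isotropic Curvature Model}

\subsection{Formulation}

Let $G\in\R^{m\times n}$ have rank $k\ge2$ and compact SVD $G=U\diag(\sigma_1,\dots,\sigma_k)V^\top$, with $\sigma_1\ge\dots\ge\sigma_k>0$. Write $\kappa(G)=\sigma_1/\sigma_k$. Let $\zeta$ be uniform on the unit sphere of $\R^n$. The model of \cite{su} is
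\begin{equation}\label{eq:model}
\min_{Q\in\R^{m\times n}}\ -\Tr(QG^\top)+\E H(\|Q\zeta\|).
\end{equation}
The first term is the linear change in the loss when the weights move by $-Q$. The second stands for the Taylor remainder, which is assumed to depend only on how far the output of the layer moves. We normalize $H(0)=0$ and call
\[
\Gamma(Q)=\Tr(QG^\top)-\E H(\|Q\zeta\|)
\]
the \emph{gain} of $Q$.

\subsection{Assumptions on Curvature}

We describe the growth of $H$ by two exponents $1<p\le P\le\infty$, with $p$ finite.

\begin{assumption}\label{ass}
We have $H(r)=\int_0^rh(u)\,\mathrm du$ for a positive function $h$ on $(0,\infty)$. The function $h(r)/r^{p-1}$ is nondecreasing and, if $P<\infty$, the function $h(r)/r^{P-1}$ is nonincreasing.
\end{assumption}

Denote this class by $\cH(p,P)$. For smooth $h$, the two conditions say that $p\le1+rH''(r)/H'(r)\le P$. The class contains all positive combinations of powers $r^t$ with $p\le t\le P$. The functions allowed in Su's homogenization theorem form exactly the class $\cH(2,\infty)$. If $P<\infty$, then $h$ is continuous, while $P=\infty$ permits kinks.

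\begin{remark}\label{rem:radius}
Let $\tau>0$ be random, with $\bar H(r)=\E H(\tau r)$ finite for all $r$. If $H\in\cH(p,P)$, then $\bar H\in\cH(p,P)$, with $\bar h(r)=\E[\tau h(\tau r)]$. Hence all our bounds also hold in the random-radius model of Xu \cite{xu}, where the input is $\tau\zeta$ with $\tau$ independent of $\zeta$. This covers Gaussian inputs.
\end{remark}

\section{Analysis of the Model}

Throughout, $H\in\cH(p,P)$. All proofs are in Section~\ref{sec:proofs}.

\subsection{Alignment of Singular Spaces}\label{sec:align}

We start from Su's alignment result \cite[Proposition~3.1]{su}, with the uniqueness and positivity that we need added.

\begin{proposition}\label{prop:align}
Program \eqref{eq:model} has a unique solution. It has the form $Q^\star=U\diag(\sigma_1^\star,\dots,\sigma_k^\star)V^\top$ with $\sigma_1^\star\ge\dots\ge\sigma_k^\star>0$.
\end{proposition}

\subsection{Sharp Spectrum Homogenization}\label{sec:homog}

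For integers $\mu,\nu\ge1$, an exponent $t>1$, and $x\ge1$, define
\begin{equation}\label{eq:psi}
\Psi_{\mu,\nu,t}(x)=x\cdot\frac{\nu}{\mu}\cdot
\frac{\E\big[B\,(1+(x^2-1)B)^{t/2-1}\big]}{\E\big[(1-B)\,(1+(x^2-1)B)^{t/2-1}\big]},
\qquad B\sim\mathrm{Beta}\Big(\frac\mu2,\frac\nu2\Big).
\end{equation}
This function describes two-level spectra. If $H(r)=r^t$ and the optimal update has $\mu$ singular values equal to $x$ and $\nu$ equal to $1$, then the two singular values of the gradient have ratio $\Psi_{\mu,\nu,t}(x)$.

Fix $1\le i<j\le k$ and put
\[
\Psi_t^{\rm far}(x)=\Psi_{i,\,j-i,\,t}(x),\qquad
\Psi_t^{\rm near}(x)=
\begin{cases}\Psi_{j-1,\,k-j+1,\,t}(x),&i=1,\\ x,&i>1.\end{cases}
\]
The names refer to the distance from $x$. Both functions equal $x$ when $t=2$. Finally, let
\[
(\underline\Psi_t,\overline\Psi_t)=
\begin{cases}(\Psi_t^{\rm near},\Psi_t^{\rm far}),&t\ge2,\\
(\Psi_t^{\rm far},\Psi_t^{\rm near}),&t\le2,\end{cases}
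\qquad\text{and}\qquad\overline\Psi_\infty=\infty.
\]

\begin{theorem}\label{thm:main}
Fix $m,n,p,P$ and $1\le i<j\le k\le\min\{m,n\}$.
\begin{itemize}
\item[(a)] For every $G$ of rank $k$ and every $H\in\cH(p,P)$,
\begin{equation}\label{eq:main}
\underline\Psi_p\bigg(\frac{\sigma_i^\star}{\sigma_j^\star}\bigg)
\ \le\ \frac{\sigma_i}{\sigma_j}\ \le\
\overline\Psi_P\bigg(\frac{\sigma_i^\star}{\sigma_j^\star}\bigg).
\end{equation}
\item[(b)] Both bounds are best possible at every $x>1$. As $(G,H)$ ranges over the instances in (a) with $\sigma_i^\star/\sigma_j^\star=x$, the ratio $\sigma_i/\sigma_j$ fills an interval with endpoints $\underline\Psi_p(x)$ and $\overline\Psi_P(x)$. For $(i,j)=(1,k)$, the finite endpoints are attained.
\end{itemize}
\end{theorem}

For $p=2$ and $P=\infty$, Part (a) and Proposition~\ref{prop:align} give \eqref{eq:su}. For $P\le2$ the comparison is reversed: the update has ratios at least as large as those of the gradient. For $2\le p\le P<\infty$, the exact constraint on condition numbers is
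\begin{equation}\label{eq:cond}
\Psi_{k-1,1,p}\big(\kappa(Q^\star)\big)\le\kappa(G)\le\Psi_{1,k-1,P}\big(\kappa(Q^\star)\big).
\end{equation}
Thus a spectrum with a single weak direction is flattened least, and one with a single strong direction is flattened most.

As an illustration, the first two moments of $B$ give
\[
\Psi_{\mu,\nu,4}(x)=x\,\frac{(\mu+2)x^2+\nu}{\mu x^2+\nu+2}.
\]
For every $H$ with $P\le4$, the number $x=\kappa(Q^\star)$ therefore satisfies $\kappa(G)\le x(3x^2+k-1)/(x^2+k+1)$. The condition number improves by a factor below $3$, and it hardly improves at all if $x^2\ll k$.

To give elementary bounds for other exponents, define the \emph{homogenization factor}
\[
\rho_{ij}=\frac{\sigma_i/\sigma_j}{\sigma_i^\star/\sigma_j^\star},\qquad i\le j.
\]
In this notation, the second inequality in \eqref{eq:su} reads $\rho_{ij}\ge1$.

\begin{proposition}\label{prop:factor}
Let $p\ge2$ and $i<j$.
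\begin{itemize}
\item[(a)] If $P<\infty$, then
\[
1\le\rho_{ij}\le1+\frac{P-2}{i}
\qquad\text{and}\qquad
\sum_{l<j}(\rho_{lj}-1)\le P-2.
\]
Neither upper bound can be lowered. In particular, $\kappa(Q^\star)\ge\kappa(G)/(P-1)$.
\item[(b)] For every $P\le\infty$,
\[
\rho_{ij}-1\ge\frac{4(p-2)}{\pi^2}\bigg[\Big(\frac{\sigma_i^\star}{\sigma_j^\star}\Big)^2-1\bigg]\frac{\sigma_j\sigma_j^\star}{\Tr(Q^\star G^\top)}.
\]
In particular, $\rho_{ij}>1$ whenever $p>2$ and $\sigma_i>\sigma_j$.
\end{itemize}
\end{proposition}

Since $\sigma_l^\star$ is proportional to $\sigma_l/\rho_{lk}$, Part (a) says that a multiple of $Q^\star$ is obtained from $G$ by shrinking singular values, with relative changes that \emph{sum} to at most $P-2$. This total does not grow with the dimension.

\subsection{Orthogonalization}\label{sec:orth}

For $m\ge n=k$ and a gradient with unequal singular values, Su showed that exact orthogonalization requires a kink \cite[Proposition~3.4]{su}. Theorem~\ref{thm:main} shows how fast $H$ must grow for approximate orthogonalization. It applies equally to $m<n$, a case deferred in \cite{su}.

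\begin{corollary}\label{cor:orth}
Let $p\ge2$ and $1<x<\kappa=\kappa(G)$.
\begin{itemize}
\item[(a)] We have $\kappa(Q^\star)\le x$ if
\[
p-2\ge(k+2)\,\frac{\kappa/x-1}{1-x^{-2}}.
\]
For every $k,\kappa,x$, this becomes false for some $G$ and $H$ if $k+2$ is replaced by $k-1$.
\item[(b)] Conversely, if $\kappa(Q^\star)\le x$, then
\[
P-2\ge\frac{\kappa/x-1}{1-x^{-2}}+(k-1)\,\frac{1-x/\kappa}{x^2-1}.
\]
\end{itemize}
\end{corollary}

For fixed $\kappa$ and $x=1+\delta$ with small $\delta$, both thresholds have order $k/\delta$.

We next compare gains. Let
\[
\Gamma^\star=\Gamma(Q^\star),\qquad
\Gamma_{\rm grad}=\max_{c\ge0}\Gamma(cG),\qquad
\Gamma_{\rm orth}=\max_{c\ge0}\Gamma(c\msgn(G)).
\]

\begin{theorem}\label{thm:gain}
The following statements hold.
\begin{itemize}
\item[(a)] If $P\le4$, then $\Gamma_{\rm grad}\ge\Gamma_{\rm orth}$ for every $G$, with strict inequality unless $\sigma_1=\sigma_k$. In contrast, if $H(r)=r^t$ with $t>4$, then for all $m,n\ge2$ some $G$ has $\Gamma_{\rm grad}<\Gamma_{\rm orth}$.
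\item[(b)] If $2\le p\le P<\infty$, then, with $\varphi(z)=(z^P-1)/P-(z-1)$,
\[
\frac{\Gamma_{\rm grad}}{\Gamma^\star}\ge1-2\min\bigg\{\varphi\Big(2-\frac2P\Big),\ \varphi(P-1)\frac{\sigma_1^2}{\|G\|_F^2}\bigg\}.
\]
\end{itemize}
\end{theorem}

The first term of the minimum gives a ratio above $0.99$ for $P=2.2$ and above $0.93$ for $P=2.5$. The second shows that, for any fixed $P$, the ratio tends to one as the stable rank $\|G\|_F^2/\sigma_1^2$ grows.

\section{Proofs}\label{sec:proofs}

\subsection{Proofs for Sections~\ref{sec:align} and~\ref{sec:homog}}

\begin{proof}[Proof of Proposition~\ref{prop:align}]
Since $h$ is positive and strictly increasing, $z\mapsto H(\|z\|)$ is strictly convex. Distinct matrices map $\zeta$ to distinct vectors almost surely, so the objective is strictly convex. It is also coercive, because $\E H(\|Q\zeta\|)\ge H(\E\|Q\zeta\|)$, the map $Q\mapsto\E\|Q\zeta\|$ is a norm, and $H(r)/r\to\infty$. Hence there is a unique solution $Q^\star$.

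The cost term depends only on the singular values of $Q$. Von Neumann's trace inequality states that $\Tr(QG^\top)\le\sum_l\sigma_l(Q)\sigma_l(G)$, with both spectra in decreasing order. Placing the ordered singular values of $Q^\star$ on the singular vectors of $G$, and deleting those beyond the $k$th, therefore does not increase the objective. By uniqueness, $Q^\star$ has the stated form with $\sigma_k^\star\ge0$.

Suppose that $\sigma_k^\star=0$, and raise it to $\delta>0$. The linear term decreases by $\delta\sigma_k$, and $\|Q\zeta\|^2$ increases by at most $\delta^2$. If $Q^\star=0$, the cost increases by at most $H(\delta)=O(\delta^p)$. Otherwise $\|Q^\star\zeta\|>0$ almost surely, so the increase in $\|Q\zeta\|$ is $o(\delta)$ almost surely and is at most $\delta$. As $H$ is locally Lipschitz, the cost increases by $o(\delta)$ by dominated convergence. Both cases contradict optimality.
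\end{proof}

We make two reductions. First, every update in our statements has the form $U\diag(s)V^\top$. The vector $V^\top\zeta$ is the product of a radius $\tau\in(0,1]$ and an independent uniform unit vector in $\R^k$. By Remark~\ref{rem:radius}, we may assume that $m=n=k$ and that $G$ is diagonal. If $H$ is a power, this only multiplies it by a positive constant.

Second, in proving the non-strict inequalities of Section~\ref{sec:homog}, we may assume that $h$ is smooth on $(0,\infty)$. Indeed, let $\tau_\delta$ have a smooth density $f_\delta$ supported in $[1-\delta,1]$. Then $H_\delta(r)=\E H(\tau_\delta r)$ belongs to $\cH(p,P)$, and its derivative $r^{-2}\int uh(u)f_\delta(u/r)\,\mathrm du$ is smooth. As $\delta\to0$, the convex objectives converge locally uniformly to one with a unique minimizer, so their minimizers converge to it. Since $\sigma_k^\star>0$, the inequalities pass to the limit.

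Now write
\[
w(u)=\frac{h(\sqrt u)}{\sqrt u},\qquad \eta(u)=\frac{2uw'(u)}{w(u)}\in[p-2,P-2].
\]
For $\lambda\in(0,\infty)^k$, not necessarily ordered, put
\[
S=\sum_{l=1}^k\lambda_l\zeta_l^2,\qquad a_l(\lambda)=\E[w(S)\zeta_l^2],\qquad\partial_l=\frac{\partial}{\partial\lambda_l}.
\]
Inside expectations, $w$ and $\eta$ are evaluated at $S$. As $S$ stays in a compact subset of $(0,\infty)$, we may differentiate under the expectation. The first-order conditions of \eqref{eq:model}, valid whenever $h$ is continuous, are
\begin{equation}\label{eq:foc}
\sigma_l=\sigma_l^\star\,a_l(\lambda^\star),\qquad\lambda_l^\star=(\sigma_l^\star)^2.
\end{equation}
Thus $\rho_{ij}=a_i(\lambda^\star)/a_j(\lambda^\star)$, and our task is to bound $a_i/a_j$. We use three lemmas. The first is the Euler--Poisson system \cite{carlson}, which we prove for completeness.

\begin{lemma}\label{lem:ep}
For $l\ne r$,
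\[
a_l-a_r=2(\lambda_l-\lambda_r)\,\partial_la_r=(\lambda_l-\lambda_r)\,\E\Big[\eta\,\frac wS\,\zeta_l^2\zeta_r^2\Big].
\]
\end{lemma}

\begin{proof}
Apply the generator of rotations $\zeta_l\,\partial/\partial\zeta_r-\zeta_r\,\partial/\partial\zeta_l$ to $\zeta_l\zeta_rw(S)$. The result is
\[
(\zeta_l^2-\zeta_r^2)w(S)-2(\lambda_l-\lambda_r)\zeta_l^2\zeta_r^2w'(S),
\]
which has mean zero by rotational invariance. Finally, $\partial_la_r=\E[w'(S)\zeta_l^2\zeta_r^2]$.
\end{proof}

\begin{lemma}\label{lem:share}
Let $l\ne r$ and $\lambda_l\ge\lambda_r$. For $f(u)=w(u)$, and also for $f(u)=w(u)/u$,
\[
\E\big[f(S)(\lambda_l\zeta_l^2-\lambda_r\zeta_r^2)\ \big|\ \zeta_q,\ q\ne l,r\big]\ge0.
\]
In particular, $\lambda_la_l\ge\lambda_ra_r$.
\end{lemma}

\begin{proof}
Conditionally, $(\zeta_l^2,\zeta_r^2)=\tau(\cos^2\theta,\sin^2\theta)$, where $\tau>0$ is fixed and $\theta$ is uniform on $(0,\pi/2)$. With $C=\sum_{q\ne l,r}\lambda_q\zeta_q^2$, $A_l=C+\tau\lambda_l$ and $A_r=C+\tau\lambda_r$, we have $S=A_l\cos^2\theta+A_r\sin^2\theta$. Let $g(\theta)=\lambda_l\cos^2\theta-\lambda_r\sin^2\theta$. Differentiating $\E_\theta S^{-1}=(A_lA_r)^{-1/2}$ in $A_l$ and in $A_r$ gives
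\[
\E_\theta\frac{g}{S^2}=\frac{\lambda_l/A_l-\lambda_r/A_r}{2\sqrt{A_lA_r}}=\frac{C(\lambda_l-\lambda_r)}{2(A_lA_r)^{3/2}}\ge0.
\]
Since $\eta>-1$, the function $u^2f(u)$ is nondecreasing for both choices of $f$. Hence $S^2f(S)$ is nonincreasing in $\theta$. The function $g$ decreases through zero at a single point. Let $f_0>0$ be the value of $S^2f(S)$ there. Then $f(S)g\ge f_0g/S^2$ for all $\theta$, and the claim follows by integration.
\end{proof}

The third lemma contains the deformation mentioned in the introduction. For $y>1$ and $\rho>0$, let
\[
F(y,\rho)=\frac{\mu y(\rho-1)+\nu(1-1/\rho)}{y-1}.
\]
This function is strictly increasing in $\rho$.

\begin{lemma}\label{lem:flow}
Suppose that $\lambda_j=1$ and $\lambda_i=y>1$. Let $I$ be a set of $\mu$ indices with $i\in I$ and $j\notin I$, and let $\nu\ge1$. Define
\[
D=\frac{y}{y-1}\sum_{l\in I}(\lambda_l-1)\partial_l,\qquad
T=\sum_{l\in I}\lambda_l\zeta_l^2+\nu\zeta_j^2,
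\]
\[
M=\E\Big[\eta\,\frac wS\,\zeta_i^2\,T\Big],\qquad Z=\sum_{l\in I}(a_l-a_i).
\]
Then $Dy=y$, and $\rho=a_i/a_j$ satisfies
\begin{equation}\label{eq:flow}
2D\log\rho=\frac{M}{a_i}-F(y,\rho)-\frac{ya_i-a_j}{(y-1)a_ia_j}\,Z.
\end{equation}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:ep},
\[
2Da_j=\frac y{y-1}\sum_{l\in I}(a_l-a_j)=\frac y{y-1}\big[\mu(a_i-a_j)+Z\big].
\]
The coefficient of $\partial_l$ in $D$ can also be written as $\lambda_l+(\lambda_l-y)/(y-1)$. Using Lemma~\ref{lem:ep} again, together with $M=2\sum_{l\in I}\lambda_l\partial_la_i+2\nu\,\partial_ja_i$, we get
\[
2Da_i=2\sum_{l\in I}\lambda_l\partial_la_i+\frac Z{y-1}=M-\frac{\nu(a_i-a_j)}{y-1}+\frac Z{y-1}.
\]
Divide the second identity by $a_i$ and the first by $a_j$, and subtract.
\end{proof}

Given $\mu,\nu,t$, write $\gamma=t-2$ and $K(y)=\Psi_{\mu,\nu,t}(\sqrt y)/\sqrt y$. Consider dimension $\mu+\nu$, the weight $w(u)=u^{\gamma/2}$, and the vector $\lambda$ equal to $y$ on $I$ and to $1$ elsewhere. Since $\sum_{l\in I}\zeta_l^2\sim\mathrm{Beta}(\mu/2,\nu/2)$, we have $\rho=K(y)$. By symmetry, $Z=0$ and $M=\gamma a_i$. Along this family $D=y\,\mathrm d/\mathrm dy$, so \eqref{eq:flow} becomes the Riccati equation
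\begin{equation}\label{eq:ric}
2y\,(\log K)'(y)=\gamma-F(y,K(y))\quad(y>1),\qquad K(1)=1.
\end{equation}
By Lemma~\ref{lem:ep}, $K(y)-1$ has the sign of $\gamma$ for $y>1$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
We treat the two bounds together. Put $(\varepsilon,t)=(1,P)$ for the upper bound, where we may assume $P<\infty$, and $(\varepsilon,t)=(-1,p)$ for the lower bound. With $\gamma=t-2$, in both cases
\begin{equation}\label{eq:eta}
\varepsilon\eta\le\varepsilon\gamma.
\end{equation}
The claimed bound is $\Psi_t^{\rm far}$ if $\varepsilon\gamma\ge0$, and $\Psi_t^{\rm near}$ if $\varepsilon\gamma<0$. If $\varepsilon\gamma<0$ and $i>1$, then \eqref{eq:eta} also holds with $\gamma=0$, and $\Psi_t^{\rm near}=\Psi_2^{\rm far}$, so we may replace $t$ by $2$. Two cases remain.

Rescaling the argument of $w$ preserves the range of $\eta$, so we may assume $\lambda_j^\star=1$. In each case we choose $I$ and $\nu$, set $\mu=|I|$, and choose a compact set $\Omega\ni\lambda^\star$ of vectors that agree with $\lambda^\star$ outside $I$.
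\begin{itemize}
\item \emph{Far case} ($\varepsilon\gamma\ge0$). Take $I=\{1,\dots,i\}$ and $\nu=j-i$. Define $\Omega$ by $1\le\lambda_i\le\lambda_l\le\lambda_1^\star$ for all $l\in I$.
\item \emph{Near case} ($\varepsilon\gamma<0$ and $i=1$). Take $I=\{1,\dots,j-1\}$ and $\nu=k-j+1$. Let $\Omega$ be the segment $\lambda_l=1+u(\lambda_l^\star-1)$, $l\in I$, with $0\le u\le1$.
\end{itemize}
On $\Omega$, let $y=\lambda_i$, $\rho=a_i/a_j$ and $\Delta=\varepsilon\log(\rho/K(y))$. By \eqref{eq:foc}, it suffices to prove $\Delta(\lambda^\star)\le0$.

Suppose instead that $\Delta$ has a positive maximum over $\Omega$, attained at $\lambda$. All quantities below are evaluated at this point. If $y=1$, then $\rho=1=K(1)$ by symmetry, so we must have $y>1$. The map $\lambda_l\mapsto1+u(\lambda_l-1)$, $l\in I$, sends $\Omega$ into itself for $0\le u\le1$. Its derivative at $u=1$ is a positive multiple of $D$. Hence $D\Delta\ge0$. On the other hand, \eqref{eq:flow} and \eqref{eq:ric} give
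\begin{equation}\label{eq:three}
2D\Delta=\frac{\varepsilon(M-\gamma a_i)}{a_i}-\varepsilon\big[F(y,\rho)-F(y,K(y))\big]-\frac{ya_i-a_j}{(y-1)a_ia_j}\,\varepsilon Z.
\end{equation}
Since $\Delta>0$ and $F$ is strictly increasing in $\rho$, we have $\varepsilon[F(y,\rho)-F(y,K(y))]>0$. Also $ya_i\ge a_j$ by Lemma~\ref{lem:share}. We therefore reach the contradiction $D\Delta<0$ once we show that
\begin{equation}\label{eq:signs}
\varepsilon M\le\varepsilon\gamma a_i\qquad\text{and}\qquad\varepsilon Z\ge0.
\end{equation}
Let $N=\E[(w/S)\zeta_i^2T]$. By \eqref{eq:eta}, $\varepsilon M\le\varepsilon\gamma N$. Note also that $a_i-N=\E[(w/S)\zeta_i^2(S-T)]$.

\emph{Far case.} Here
\[
S-T=\sum_{i<l<j}(\lambda_l\zeta_l^2-\zeta_j^2)+\sum_{l>j}\lambda_l\zeta_l^2.
\]
For $i<l<j$ we have $\lambda_l\ge1=\lambda_j$. Lemma~\ref{lem:share} for the pair $(l,j)$, in which $\zeta_i$ is among the conditioned coordinates, gives $N\le a_i$. As $\varepsilon\gamma\ge0$, the first inequality in \eqref{eq:signs} follows.

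For the second, note that $\varepsilon(\rho-1)>\varepsilon(K(y)-1)\ge0$. Take $l<i$. If $\lambda_l=y$, then $a_l=a_i$. If $\lambda_l>y$, then $\lambda_l$ alone can be decreased within $\Omega$, so $\partial_l\Delta\ge0$. With $z=a_l/a_i$, Lemma~\ref{lem:ep} gives
\[
0\le2\,\partial_l\Delta
=\varepsilon\bigg[\frac{z-1}{\lambda_l-y}-\frac{\rho z-1}{\lambda_l-1}\bigg]
=\frac{(y-1)\,\varepsilon(z-1)}{(\lambda_l-y)(\lambda_l-1)}-\frac{z\,\varepsilon(\rho-1)}{\lambda_l-1}.
\]
This forces $\varepsilon(z-1)>0$. Summing over $l$ gives $\varepsilon Z\ge0$.

\emph{Near case.} Here $S-T=\sum_{l>j}(\lambda_l\zeta_l^2-\zeta_j^2)$, with $\lambda_l\le1$ for $l>j$. Lemma~\ref{lem:share} gives $N\ge a_1$. As $\varepsilon\gamma<0$, the first inequality in \eqref{eq:signs} follows. For $l\in I$ we have $\lambda_l\le\lambda_1$, and $\varepsilon\eta<0$ by \eqref{eq:eta}. Lemma~\ref{lem:ep} then gives $\varepsilon(a_l-a_1)\ge0$, so $\varepsilon Z\ge0$.

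This proves \eqref{eq:signs} in both cases.
\end{proof}

The next lemma gives elementary bounds on $\Psi_{\mu,\nu,t}$.

\begin{lemma}\label{lem:K}
If $\gamma=t-2\ge0$ and $y>1$, then
\[
F(y,K(y))\le\gamma\qquad\text{and}\qquad
\frac{\gamma(1-1/y)}{\mu+\nu+2}\le K(y)-1\le\frac{\gamma(1-1/y)}{\mu}.
\]
The last inequality is strict if $\gamma>0$. Moreover, $K(y)\to1+\gamma/\mu$ as $y\to\infty$.
\end{lemma}

\begin{proof}
Let $b(y)$ be the mean of $B$ when its law is reweighted by $(1+(y-1)B)^{\gamma/2}$, so that $K=(\nu/\mu)\,b/(1-b)$. For $y_2>y_1$, the ratio of the weight at $y_2$ to the weight at $y_1$ is nondecreasing in $B$. Hence $b$ and $K$ are nondecreasing, and \eqref{eq:ric} gives $F(y,K)\le\gamma$. Dropping the term $\nu(1-1/K)$ from $F$ gives the upper bound on $K-1$. That term is nonnegative, and it is positive if $\gamma>0$.

For the lower bound, put $d=\mu+\nu+2$ and $\ell(y)=1+\gamma(1-1/y)/d$. Then
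\[
2y(\log\ell)'+F(y,\ell)=\frac\gamma d\Big(\frac2{y\ell}+\mu+\frac\nu{y\ell}\Big)\le\gamma.
\]
Suppose that $\log(\ell/K)$ has a positive maximum on some interval $[1,y_0]$. It is attained at a point $y>1$, where its derivative is nonnegative. But \eqref{eq:ric} gives $2y(\log(\ell/K))'\le F(y,K)-F(y,\ell)<0$ at that point, a contradiction.

Finally, $K(y)$ tends to $(\nu/\mu)\,\E[B^{\gamma/2+1}]/\E[(1-B)B^{\gamma/2}]=1+\gamma/\mu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Take $H(r)=r^t/t$ with a finite $t\in[p,P]$, and take $s_1\ge\dots\ge s_k>0$ with $s_i=x$ and $s_j=1$. Set $\lambda_l=s_l^2$ and $\sigma_l=s_la_l(\lambda)$. Then $\diag(s)$ satisfies \eqref{eq:foc} for $G=\diag(\sigma)$, so it is the solution, by convexity and Proposition~\ref{prop:align}. The $\sigma_l$ are in decreasing order. Indeed, if $l<r$ and $\sigma_l<\sigma_r$, then Proposition~\ref{prop:align} gives $s_l\le s_r$. Hence $s_l=s_r$, and $\sigma_l=\sigma_r$ by symmetry, a contradiction.

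The ratio $\sigma_i/\sigma_j=xa_i/a_j$ is continuous on the convex set of such pairs $(t,s)$, so its values form an interval. For fixed $t$, consider three choices of $s$.
\begin{enumerate}
\item Let $s_l=x$ for $l\le i$, $s_l=1$ for $i<l\le j$, and $s_l=\delta$ for $l>j$. As $\delta\to0$, the ratio tends to $\Psi_{i,j-i,t}(x)$, because in the limit the length of $(\zeta_1,\dots,\zeta_j)$ factors out of $a_i$ and $a_j$. If $j=k$, this value is attained.
\item If $i=1$, let $s_l=x$ for $l<j$ and $s_l=1$ for $l\ge j$. The ratio equals $\Psi_{j-1,k-j+1,t}(x)$.
\item If $i>1$, let $s_1\to\infty$ with the other entries fixed. The ratio tends to
\[
x\,\frac{\E[|\zeta_1|^{t-2}\zeta_i^2]}{\E[|\zeta_1|^{t-2}\zeta_j^2]}=x.
\]
\end{enumerate}
Both limits follow from dominated convergence. We have $\zeta_1^2\le S/\lambda_1\le1$, so $(S/\lambda_1)^{t/2-1}\le1+|\zeta_1|^{t-2}$, which is integrable since $t>1$.

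Thus $\Psi_t^{\rm far}(x)$ and $\Psi_t^{\rm near}(x)$ lie in the closure of the interval, and both lie in the interval itself when $(i,j)=(1,k)$. Now take $t=p$ and $t=P$. If $P=\infty$, let $t\to\infty$ and note that $\Psi_t^{\rm far}(x)\to\infty$ by Lemma~\ref{lem:K}. Part (a) completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:factor}]
The bounds on $\rho_{ij}$ in Part (a), and the optimality of $1+(P-2)/i$, follow from Theorem~\ref{thm:main} and Lemma~\ref{lem:K}. For the sum, Lemma~\ref{lem:ep} at $\lambda=\lambda^\star$ gives
\[
\sum_{l<j}(a_l-a_j)=\E\bigg[\eta\,w\,\zeta_j^2\,\frac{\sum_{l<j}(\lambda_l-\lambda_j)\zeta_l^2}{S}\bigg]\le(P-2)\,a_j.
\]
This bound is optimal because the terms $\rho_{lj}-1$ are nonnegative and the first can approach $P-2$.

For Part (b), Lemma~\ref{lem:ep} and the Cauchy--Schwarz inequality give
\[
a_i-a_j\ge(p-2)(\lambda_i-\lambda_j)\,\frac{(\E[w\,|\zeta_i\zeta_j|])^2}{\E[wS]},
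\]
and $\E[wS]=\Tr(Q^\star G^\top)$ by \eqref{eq:foc}. Condition on the other coordinates and write $(\zeta_i^2,\zeta_j^2)=\tau(\cos^2\theta,\sin^2\theta)$. The function $\cos\theta\sin\theta-(2/\pi)\sin^2\theta$ has mean zero on $(0,\pi/2)$ and changes sign once, from positive to negative. Since $w(S)$ is nonincreasing in $\theta$, it follows that $\E[w\,|\zeta_i\zeta_j|]\ge(2/\pi)a_j$. Dividing by $a_j$ and using $\lambda_ja_j=\sigma_j\sigma_j^\star$ proves the inequality. For $p>2$ it gives $\rho_{ij}>1$ when $\sigma_i^\star>\sigma_j^\star$. When $\sigma_i^\star=\sigma_j^\star$, we have $\rho_{ij}=\sigma_i/\sigma_j$ by definition.
\end{proof}

\subsection{Proofs for Section~\ref{sec:orth}}

\begin{proof}[Proof of Corollary~\ref{cor:orth}]
Write $x_\star=\kappa(Q^\star)$. By Theorem~\ref{thm:main} and Lemma~\ref{lem:K},
\[
\kappa\ge x_\star\Big(1+\frac{(p-2)(1-x_\star^{-2})}{k+2}\Big).
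\]
The right side is strictly increasing in $x_\star$. Under the hypothesis of Part (a), it is at least $\kappa$ at $x_\star=x$. Hence $x_\star\le x$.

Now let $p-2=(k-1)(\kappa/x-1)/(1-x^{-2})$. Lemma~\ref{lem:K} gives $\Psi_{k-1,1,p}(x)<\kappa\le\Psi_{k-1,1,p}(\kappa)$, so $\Psi_{k-1,1,p}(x')=\kappa$ for some $x'>x$. By Theorem~\ref{thm:main}(b), some instance has $\kappa(G)=\kappa$ and $\kappa(Q^\star)=x'$.

For Part (b), we may assume $P<\infty$. Then \eqref{eq:cond} shows that $x_\star>1$ and $\kappa/x_\star\le K(x_\star^2)$, where $(\mu,\nu,t)=(1,k-1,P)$. By Lemma~\ref{lem:K},
\[
P-2\ge F\Big(x_\star^2,\frac\kappa{x_\star}\Big)=\frac{\kappa/x_\star-1}{1-x_\star^{-2}}+(k-1)\,\frac{1-x_\star/\kappa}{x_\star^2-1}.
\]
Both terms decrease in $x_\star$ on $(1,\kappa)$, and $x_\star\le x$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gain}]
We keep the reduction to $m=n=k$. Assumption~\ref{ass} gives $h(ur)\le u^{P-1}h(r)$ for $u\ge1$, and the reverse inequality for $u\le1$. Integrating from $1$ to $z$ gives
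\begin{equation}\label{eq:upper}
H(zr)\le H(r)+rh(r)\,\frac{z^P-1}{P}\qquad(r,z>0).
\end{equation}

\emph{Part (a).} We may take $P=4$. If $\sigma_1=\sigma_k$, the two rays coincide. Otherwise, multiply $G$ and $H$ by a common factor so that $\frac1k\sum_l\sigma_l=1$, and write $\frac1k\sum_l\sigma_l^2=1+v$ with $v>0$. For $l\ne r$, with $e_l$ the coordinate vectors,
\[
\sigma_l+\sigma_r-2=\Big\langle\sigma-\mathbf 1,\ e_l+e_r-\frac2k\mathbf 1\Big\rangle\le\sqrt{kv}\,\sqrt{2-\frac4k}=\sqrt{k-2}\,\sqrt{2v}.
\]
A second use of the Cauchy--Schwarz inequality gives $(\sigma_l+\sigma_r)^2\le(k+2)(1+2v)$. Since $v=k^{-2}\sum_{l<r}(\sigma_l-\sigma_r)^2$, we obtain
\[
\frac1k\sum_l\sigma_l^4-(1+v)^2=\frac1{k^2}\sum_{l<r}(\sigma_l^2-\sigma_r^2)^2\le(k+2)(1+2v)v.
\]
The fourth moments of $\zeta$ now yield
\[
\E\|G\zeta\|^4=\frac{(\sum_l\sigma_l^2)^2+2\sum_l\sigma_l^4}{k(k+2)}\le(1+v)^2+2v(1+2v)=1+4v+5v^2<(1+v)^4.
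\]
Let $c$ attain $\Gamma_{\rm orth}=ck-H(c)$. Then $c>0$, because $H(r)=o(r)$ at zero. The gradient step $Q=cG/(1+v)$ also has $\Tr(QG^\top)=ck$, and \eqref{eq:upper} gives
\[
\E H(\|Q\zeta\|)\le H(c)+\frac{ch(c)}4\bigg(\frac{\E\|G\zeta\|^4}{(1+v)^4}-1\bigg)<H(c).
\]
Hence $\Gamma_{\rm grad}>\Gamma_{\rm orth}$.

Next let $H$ be a positive multiple of $r^t$, and take $k=2$ and $\sigma=(1+\delta,1-\delta)$. For a direction $Q$ with $\Tr(QG^\top)>0$, the best gain along $Q$ is a strictly increasing function of $\Tr(QG^\top)/(\E\|Q\zeta\|^t)^{1/t}$. This quotient equals $2$ for $Q=\msgn(G)$. Since $\|G\zeta\|^2=1+\delta^2+2\delta\cos2\theta$ with $\theta$ uniform, we have $\E\|G\zeta\|^t=1+t^2\delta^2/4+o(\delta^2)$. The quotient for $Q=G$ is therefore
\[
2\big[1+(1-t/4)\delta^2+o(\delta^2)\big],
\]
which is less than $2$ for $t>4$ and small $\delta>0$.

\emph{Part (b).} Evaluate $S$ and $a_l$ at $\lambda=\lambda^\star$. For $c>0$ put $z_l=ca_l$, so that $c\sigma_l=z_l\sigma_l^\star$. As $P\ge2$, Jensen's inequality gives
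\[
\bigg(\frac{\|cG\zeta\|}{\sqrt S}\bigg)^P=\bigg(\sum_l\frac{\lambda_l\zeta_l^2}Sz_l^2\bigg)^{P/2}\le\sum_l\frac{\lambda_l\zeta_l^2}Sz_l^P.
\]
Apply \eqref{eq:upper} with $r=\sqrt S$, and use $rh(r)=Sw(S)$ and $\lambda_la_l=\sigma_l\sigma_l^\star$. After adding the linear term, we get
\[
\Gamma^\star-\Gamma(cG)\le\sum_l\sigma_l\sigma_l^\star\,\varphi(z_l).
\]
Since $p\ge2$, we also have $H(r)\le rh(r)/2$, and so $\Gamma^\star\ge\frac12\sum_l\sigma_l\sigma_l^\star$. Therefore
\begin{equation}\label{eq:loss}
1-\frac{\Gamma_{\rm grad}}{\Gamma^\star}\le2\sum_l\omega_l\,\varphi(z_l),\qquad
\omega_l=\frac{\sigma_l\sigma_l^\star}{\sum_r\sigma_r\sigma_r^\star}.
\end{equation}
The function $\varphi$ is convex, $\varphi(1)=\varphi'(1)=0$, and $\varphi''$ is nondecreasing.

First choose $c=2/(Pa_k)$. By Proposition~\ref{prop:factor}(a), $z_l=2\rho_{lk}/P$ lies in $[2/P,\,2-2/P]$. This interval is symmetric about $1$, so $\varphi(z_l)\le\varphi(2-2/P)$. This gives the first bound.

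Then choose $c=1/a_k$, so that $z_l=\rho_{lk}\ge1$. The function $u\mapsto\varphi(1+u)$ is increasing and superadditive on $[0,\infty)$, so Proposition~\ref{prop:factor}(a) gives $\sum_l\varphi(z_l)\le\varphi(P-1)$. Finally, $\sigma_r^\star/\sigma_1^\star\ge\sigma_r/\sigma_1$ for all $r$, whence $\omega_l\le\omega_1\le\sigma_1^2/\|G\|_F^2$. Substituting in \eqref{eq:loss} gives the second bound.
\end{proof}

\section{Discussion}

We have determined the range of homogenization that the isotropic curvature model allows for given growth exponents. Exponents above $2$ do flatten the spectrum, strictly so for every unequal pair, but the total effect is at most $P-2$ in any dimension. Mild super-quadratic growth therefore cannot, within this model, account for an advantage of orthogonalization over gradient descent.

This conclusion has limits. The exponents in \cite{su} are fits of $H$ over a range of radii, whereas Assumption~\ref{ass} constrains its derivative at every radius. Those fits thus suggest a value of $P$ without certifying it. The model also concerns a single iteration, and a larger one-step decrease need not lead to faster convergence \cite{gonon}. An explanation of Muon may lie in features left out here, such as anisotropic inputs \cite{davis}, the orientation of the outputs \cite{zeng}, or gradient noise.

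Two mathematical questions remain. The exponent $4$ in Theorem~\ref{thm:gain} is optimal over all ranks, but our extremal example has rank two, and we have not determined the best exponent for each larger rank. Also, Theorem~\ref{thm:main} is sharp for one pair of singular values at a time. It would be interesting to describe exactly which entire spectra $\sigma^\star$ can arise from a given $\sigma$ as $H$ ranges over $\cH(p,P)$.

\end{document}
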